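\documentclass[letterpaper,12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newcommand{\A}{\mathbb{A}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Real}{\mathbb{R}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\re}{\operatorname{Re}}
\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}[section]

\begin{document}

\title{Spurious Persistence in Ridge Regularized VAR Models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{quote}\small
\textbf{Abstract:} Ridge regression shrinks VAR coefficients, but it need not shrink their roots. This paper determines how much persistence it can create. Even isotropic ridge can multiply the correlation times of two true roots, turning a half-life of order $h$ into one of order $h^2$. For penalties that do not decrease with the lag, the largest fitted root obeys an explicit bound that involves only the moduli of the true roots. The bound is exact for one lag. With more lags and $K\ge3$ variables, the implied correlation time is sharp up to a factor $(1-2/K)^2$, and it is asymptotically exact when between two and $K$ roots approach one. For arbitrary lag weights, $K\ge2$ and a given innovation covariance, the worst-case spectral radius is computed exactly.
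\end{quote}

\section{Introduction}

The roots of a vector autoregression govern its half-lives, long-horizon forecasts and impulse responses, yet little seems to be known about what ridge regularization does to them. Ballarin (2021, Section 3.3) examines one bivariate VAR(2) numerically. In that example an isotropic penalty lowers the largest root, while penalizing the two lags unequally can raise it. This suggests a question: given the true roots, how persistent can the ridge fit be?

First, I show that the effect is large and does not require unequal penalties. Measure the persistence of a root of modulus $r$ by its \emph{correlation time} $h=(1+r)/(1-r)$. If a scalar process has two positive roots with large correlation times $h_1$ and $h_2$, ridge of any shape and suitable strength produces a root with correlation time proportional to $h_1h_2$. For a double root at $0.9$, isotropic ridge raises the half-life of the largest root from under 7 periods to 47.

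Second, I find the limit of this effect. Suppose that the penalty does not decrease with the lag, and that the $n$ true roots have correlation times $h_1,\dots,h_n$. Then no fitted root has a correlation time above the solution $H$ of
\begin{equation}\label{eq:H}
\sum_{j=0}^{n}\arctan\frac{h_j}{\sqrt H}=\frac{\pi}{2},\qquad h_0:=1 .
\end{equation}
For a VAR(1), this is the exact worst case for every penalty and every list of moduli. With more lags and $K\ge3$ variables, the worst case of each such penalty lies between $(1-2/K)^2H$ and $H$. A finite-sample version of the upper bound covers data-driven penalties.

Lastly, I allow arbitrary lag weights and Minnesota-type centering. Ridge can then turn a stable process into an explosive model. For $K\ge2$, I obtain the exact worst-case spectral radius from a block tridiagonal matrix. For example, with two lags the fit is stable for every stable VAR if and only if $\lambda_1^2\le2\lambda_2(2\lambda_1+\sigma)$, where $\sigma$ is the smallest eigenvalue of the innovation covariance.

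\paragraph{Related Literature.}
At the population level, isotropic ridge fits an autoregression to the data plus white noise. It is classical that this fit is stable, and the noise is usually described as flattening the fitted spectrum (Kay, 1979). Van Gestel et al.\ (2001) use sufficiently strong regularization to force an estimated transition matrix to be stable. Nielsen and Nielsen (2008) study the sensitivity of multiple roots to sampling error. I am not aware of an earlier bound on ridge roots in terms of the true roots.

The idea of locating the roots of a predictor within a numerical range comes from Delsarte, Genin and Kamp (1987). The closest analogue of my stability result is due to B\'en\'eteau et al.\ (2016), who express the extremal zeros of optimal polynomial approximants through the norm of a Jacobi matrix. Finite sections of their matrix arise here when the centering is zero and the innovation covariance tends to zero. Theorem \ref{th:stab} adds both of these parameters and shows that stable VARs approach the resulting bound.

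The operator theory behind \eqref{eq:H} is largely known. Haagerup and de la Harpe (1992) bound the numerical radius of a nilpotent contraction, and Badea and Cassier (2002) reduce general spectra to compressed shifts. Gau and Wu (1998) describe the numerical ranges of these shifts. Gaaya (2012) and Gorkin and Partington (2017) compute their numerical radii for a repeated zero and for real zeros, respectively. Lemmas \ref{l:nr} and \ref{l:arma} put this theory in the form I need, with direct proofs. The contribution is to show that this quantity governs ridge estimates, from below as well as from above.

\paragraph{Outline.}
Section \ref{s:setup} introduces the estimator. Section \ref{s:pers} studies persistence and Section \ref{s:stab} stability. Section \ref{s:end} concludes. The longer proofs are in the Appendix.

\paragraph{Notation.}
A prime denotes transposition and a star conjugate transposition. For a square matrix $C$, $\rho(C)$ is the spectral radius, $\|C\|$ is the spectral norm and $\re C=(C+C^*)/2$. The order $\preceq$ is the positive semidefinite order, $\iota_j$ is the $j$th unit vector, $L$ is the lag operator and $\Delta=1-L$. I write $h(r)=(1+r)/(1-r)$. This is the sum of all autocorrelations of an AR(1) with root $r$, and the half-life of that root is asymptotic to $h(r)\log(2)/2$ as $r\to1$.

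\section{Roots of the Ridge VAR}\label{s:setup}

Consider the $K$-dimensional stationary process
\[
y_t=A_1y_{t-1}+\dots+A_py_{t-p}+u_t,
\]
where $u_t$ is i.i.d.\ with mean zero and covariance $\Sigma_u\succ0$. Put $n=Kp$, $B=(A_1,\dots,A_p)$ and $z_t=(y_t',\dots,y_{t-p+1}')'$. The companion matrix is $\A=S+JB$, where $J=(I_K,0,\dots,0)'$ and the nilpotent matrix $S$ has blocks $I_K$ on its first block subdiagonal. The \emph{roots} of the model are the eigenvalues of $\A$. The true model is always stable, with root moduli $1>r_1\ge\dots\ge r_n\ge0$, and $h_j=h(r_j)$. The covariance $\Gamma=\E[z_tz_t']$ is positive definite and satisfies
\begin{equation}\label{eq:lyap}
\Gamma=\A\Gamma\A'+Q,\qquad Q=J\Sigma_uJ' .
\end{equation}

Let $\Lambda=\diag\{\Lambda_1,\dots,\Lambda_p\}\succ0$ be diagonal, with $K\times K$ blocks. For $Y=(y_1,\dots,y_T)$ and $Z=(z_0,\dots,z_{T-1})$, the matrix ridge estimator with center $B_0$ minimizes $T^{-1}\|Y-BZ\|_F^2+\operatorname{tr}[(B-B_0)\Lambda(B-B_0)']$ over $B$. It equals
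\[
\hat B^R=(T^{-1}YZ'+B_0\Lambda)(T^{-1}ZZ'+\Lambda)^{-1}.
\]
For fixed $\Lambda$ it converges almost surely to the \emph{ridge fit} $B^R=(B\Gamma+B_0\Lambda)(\Gamma+\Lambda)^{-1}$. Following Ballarin (2021), the penalty is \emph{lag-adapted} if $\Lambda_j=\lambda_jI_K$. I call it \emph{monotone} if $\Lambda_1\preceq\dots\preceq\Lambda_p$. Isotropic penalties are monotone, as is every penalty when $p=1$.

With $\A_0=S+JB_0$, the companion matrix of the ridge fit is
\begin{equation}\label{eq:avg}
\A^R=(\A\Gamma+\A_0\Lambda)(\Gamma+\Lambda)^{-1}.
\end{equation}
Hence a fitted root $w$ with left eigenvector $q^*$ satisfies
\begin{equation}\label{eq:ray}
w=\frac{q^*\A\Gamma q+q^*\A_0\Lambda q}{q^*\Gamma q+q^*\Lambda q}.
\end{equation}
The ratio $q^*\A\Gamma q/q^*\Gamma q$ is the first autocorrelation of $q^*z_t$. It can be much closer to one than any true root, and this is the source of spurious persistence.

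\section{Persistence}\label{s:pers}

Throughout this section $B_0=0$, so that $\A_0=S$.

\subsection{A Scalar Model}

\begin{prop}\label{p:ar2}
Let $K=1$ and $(1-r_1L)(1-r_2L)y_t=u_t$, with units chosen so that $\Var[\Delta y_t]=1$. Fit $p\ge2$ lags with a fixed penalty $\diag\{\lambda_1,\dots,\lambda_p\}$, and put $s_k=\sum_{j=1}^pj^k/\lambda_j$. As $r_1,r_2\to1$, the ridge fit has a real root $w<1$ with
\[
\frac{h(w)}{h_1h_2}\longrightarrow\frac{s_1}{2+s_2+s_1s_3-s_2^2}\in(0,\infty).
\]
The coefficient of the mode $w^k$ in the fitted impulse response has a positive limit.
\end{prop}

For isotropic ridge with two lags, the limit is $3\lambda/(2\lambda^2+5\lambda+2)$. It peaks at $1/3$ when the penalty equals $\Var[\Delta y_t]$. Table \ref{t:ar2} shows that the effect is already substantial at moderate persistence and under much weaker penalties.

\begin{table}[ht]
\centering
\caption{Isotropic ridge fit to $(1-0.9L)^2y_t=u_t$, with $\Var[u_t]=1$ and $p=2$}\label{t:ar2}
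\begin{tabular}{lccccccc}
\toprule
$\lambda$&0&0.01&0.1&1&3&10&100\\
\midrule
Largest root&0.900&0.925&0.958&0.983&0.985&0.979&0.884\\
Half-life of that root&6.6&8.9&16.1&41.4&47.0&32.0&5.6\\
\bottomrule
\end{tabular}\\[3pt]
{\small Population values. Here $\Var[y_t]\approx263.9$ and $\Var[\Delta y_t]\approx2.92$.}
\end{table}

\subsection{Monotone Penalties}

Let $H=H(r_1,\dots,r_n)$ be the unique positive solution of \eqref{eq:H}. It is increasing in each $r_j$. The root with this correlation time is
\[
\bar\rho(r_1,\dots,r_n)=\frac{H-1}{H+1}.
\]

\begin{theorem}\label{th:upper}
For every stable VAR and every monotone penalty, $\rho(\A^R)\le\bar\rho(r_1,\dots,r_n)$.
\end{theorem}

\begin{proof}
By \eqref{eq:lyap}, the matrix $\Gamma^{-1/2}\A\Gamma^{1/2}$ has norm at most one. Lemma \ref{l:nr} gives $|q^*\A\Gamma q|\le\bar\rho\,q^*\Gamma q$. Monotonicity gives $S\Lambda S'=\diag\{0,\Lambda_1,\dots,\Lambda_{p-1}\}\preceq\Lambda$, so $\Lambda^{-1/2}S\Lambda^{1/2}$ also has norm at most one. Its eigenvalues are zero, so the same lemma gives $|q^*S\Lambda q|\le\bar\rho\,q^*\Lambda q$. Insert both bounds in \eqref{eq:ray}.
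\end{proof}

One has $H=h_1$ for $n=1$ and $H=h_1h_2+h_1+h_2$ for $n=2$. For all $n\ge2$, Lemma \ref{l:H} shows that
\begin{equation}\label{eq:Hb}
h_1h_2\le H\le\sum_{0\le i<j\le n}h_ih_j .
\end{equation}
Thus ridge can multiply two correlation times, but never three. If only one root approaches the unit circle, its half-life is inflated by at most a constant factor. If all $n\ge2$ roots have modulus $r\to1$, then \eqref{eq:H} gives
\[
1-\bar\rho\sim\tfrac12\tan^2\!\Big(\frac{\pi}{2n}\Big)(1-r)^2 .
\]
If all roots are zero, then $\bar\rho=\cos(\pi/(n+1))$.

The next result shows that the bound is sharp, or nearly so, for each penalty separately.

\begin{theorem}\label{th:lower}
Fix a penalty $\Lambda$ and numbers $1>r_1\ge\dots\ge r_n\ge0$. Let $R$ be the supremum of $\rho(\A^R)$ over all $\Sigma_u\succ0$ and all $B$ with these root moduli.
\begin{itemize}
\item[(a)] If $p=1$, then $R=\bar\rho(r_1,\dots,r_n)$.
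\item[(b)] If $p\ge2$ and $K\ge3$, then $R\ge\bar\rho(r_1,\dots,r_m)$, where $m=(K-2)p+1$.
\item[(c)] If in \textup{(b)} the penalty is monotone, then
\[
(1-2/K)^2\,H\le h(R)\le H .
\]
Moreover, for fixed $K$ and $p$, $h(R)/H\to1$ whenever $h_2/h_{m+1}\to\infty$.
\end{itemize}
\end{theorem}

Since $m\ge K$, the last statement covers systems in which between two and $K$ roots approach one while the others stay fixed. For these systems, all monotone penalties have the same worst case to first order, and by (b) no other lag weights do better.

The extremal models have variables of very unequal scale. Proposition \ref{p:ar2} shows that the order $h_1h_2$ does not depend on this feature. It also supplies that order for $K=1$ and, after appending an independent white noise series, for $K=2$.

\subsection{Finite Samples}

Sample moments satisfy \eqref{eq:lyap} only up to end effects. These can be controlled by the leverage of the last observation.

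\begin{corollary}\label{c:sample}
Take any data set with $ZZ'\succ0$. Let $\hat r_1,\dots,\hat r_n$ be the moduli of the least squares roots, and let $\tau>(1+z_T'(ZZ')^{-1}z_T)^{1/2}$. Then $\hat r_j<\tau$ for all $j$, and the companion matrix $\hat\A^R$ of $\hat B^R$ satisfies
\[
\rho(\hat\A^R)\le\tau\,\bar\rho(\hat r_1/\tau,\dots,\hat r_n/\tau)
\]
simultaneously for all monotone penalties.
\end{corollary}

\begin{proof}
With $Z_+=(z_1,\dots,z_T)$, the least squares companion matrix is $\hat\A=Z_+Z'(ZZ')^{-1}$. Therefore
\[
\hat\A ZZ'\hat\A'\preceq Z_+Z_+'\preceq ZZ'+z_Tz_T'\prec\tau^2ZZ' .
\]
Identity \eqref{eq:avg} holds in the sample with $\hat\A$ and $ZZ'/T$. Repeat the proof of Theorem \ref{th:upper}, with $\hat\A/\tau$ in place of $\A$ in the first step, and use $\tau\ge1$.
\end{proof}

No model is assumed here, and the monotone penalty may be chosen by cross-validation. For a stable VAR one can take $\tau=1+O_P(T^{-1})$.

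\section{Stability}\label{s:stab}

A cross-validated lag-adapted penalty need not be monotone, and Bayesian practice often centers the first lag away from zero. I now allow any diagonal $\Lambda\succ0$ and any center $B_0=(D,0,\dots,0)$ with $D\succeq0$ diagonal. For $\kappa\ge1$ define
\[
M(\kappa)=(\kappa+\kappa^{-1})\Lambda+\kappa Q-\A_0\Lambda-\Lambda\A_0' .
\]
This matrix does not involve the unknown $B$. In particular,
\[
M(1)=\begin{bmatrix}
\Sigma_u+2(I_K-D)\Lambda_1&-\Lambda_1&&\\
-\Lambda_1&2\Lambda_2&\ddots&\\
&\ddots&\ddots&-\Lambda_{p-1}\\
&&-\Lambda_{p-1}&2\Lambda_p
\end{bmatrix}.
\]
The function $M(\kappa)$ is strictly increasing and eventually positive definite. Let $\kappa_*$ be the smallest $\kappa\ge1$ with $M(\kappa)\succeq0$.

\begin{theorem}\label{th:stab}
Let $K\ge2$ and $p\ge1$, and fix $\Sigma_u$, $\Lambda$ and $D$. Then
\[
\sup_{B\ \mathrm{stable}}\rho(\A^R)=\frac{\kappa_*+\kappa_*^{-1}}{2}.
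\]
Moreover, the ridge fit is stable for every stable $B$ if and only if $M(1)\succeq0$.
\end{theorem}

When $\kappa_*>1$, the supremum is approached by models with $n-1$ roots near one and one combination $q'z_t$ that follows an AR(1) with root near $1/\kappa_*$. In the limit ridge leaves the near-unit roots alone. It is the mean-reverting combination that becomes explosive.

\subsection{Lag-Adapted Penalties}

\begin{corollary}\label{c:lag}
Let $K\ge2$, $B_0=0$ and $\Lambda_j=\lambda_jI_K$, and let $\sigma$ be the smallest eigenvalue of $\Sigma_u$. The ridge fit is stable for every stable $B$ if and only if
\[
\frac\sigma2x_1^2+\sum_{j=1}^p\lambda_jx_j^2\ \ge\ \sum_{j=1}^{p-1}\lambda_jx_jx_{j+1}\qquad\text{for all }x\in\Real^p .
\]
For $p=2$ this reads $\lambda_1^2\le2\lambda_2(2\lambda_1+\sigma)$.
\end{corollary}

\begin{proof}
In an eigenbasis of $\Sigma_u$, the matrix $M(1)$ splits into $K$ tridiagonal matrices. The smallest of them corresponds to $\sigma$.
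\end{proof}

With two lags, the fit is therefore stable for all $B$ and $\Sigma_u$ exactly when $\lambda_1\le4\lambda_2$. Letting $\sigma\to0$ in Theorem \ref{th:stab} shows that the worst case over both is $\max\{1,\frac12\sqrt{\lambda_1/\lambda_2}\}$.

\subsection{Minnesota Priors}

Let $\Sigma_u$ be diagonal. The posterior mean under the conjugate Minnesota prior (Ba\'nbura, Giannone and Reichlin, 2010) is a ridge estimator with $\Lambda_j=\lambda j^2\Sigma_u$. Take $D=dI_K$, so that $d=1$ is the random walk prior.

\begin{corollary}\label{c:minn}
For each $p\ge2$ there is a constant $c_p\in[1/8,3/20]$ such that, for $K\ge2$, this fit is stable for every stable $B$ if and only if $\lambda\,(c_p-2(1-d))\le1$.
\end{corollary}

\begin{proof}
Eliminate lags $p,\dots,2$ from $M(1)$. The pivots are $\lambda e_j\Sigma_u$, with $e_p=2p^2$ and $e_j=2j^2-j^4/e_{j+1}$. Backward induction gives $e_j\ge j(j+1)$ for $j\ge2$, because $(j-1)(j+1)(j+2)\ge j^3$. Hence $8-16/12\le e_2\le8$. The last Schur complement is $(1+2\lambda(1-d)-\lambda/e_2)\Sigma_u$. Put $c_p=1/e_2$.
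\end{proof}

A prior mean $d\le0.925$ is thus safe at every tightness and lag length. The random walk prior is safe for $\lambda\le20/3$ and is not safe for $\lambda>8$.

\section{Conclusion}\label{s:end}

Shrinking coefficients toward zero is not a conservative choice for persistence. A monotone ridge penalty keeps the population fit stable, but it can raise the half-life to the order of the product of the two longest true half-lives. For other lag weights, stability itself is decided by one tridiagonal matrix, which can be imposed as a constraint when the penalty is tuned.

Some questions remain open. For $p\ge2$ and fixed roots, I have not found the exact worst case under monotone penalties. The upper bound in Theorem \ref{th:stab} also holds for $K=1$, but my lower bound needs two variables. Penalties that differ across equations are not covered.

\section*{References}
{\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}
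Badea, C. and G. Cassier (2002). Constrained von Neumann inequalities. \emph{Advances in Mathematics} 166.

Ballarin, G. (2021). Ridge regularized estimation of VAR models for inference. arXiv:2105.00860.

Ba\'nbura, M., D. Giannone and L. Reichlin (2010). Large Bayesian vector auto regressions. \emph{Journal of Applied Econometrics} 25.

B\'en\'eteau, C., D. Khavinson, C. Liaw, D. Seco and B. Simanek (2016). Zeros of optimal polynomial approximants: Jacobi matrices and Jentzsch-type theorems. arXiv:1606.08615.

Delsarte, P., Y. Genin and Y. Kamp (1987). Stability of linear predictors and numerical range of a linear operator. \emph{IEEE Transactions on Information Theory} 33.

Gaaya, H. (2012). A sharpened Schwarz--Pick operatorial inequality for nilpotent operators. arXiv:1202.3962.

Gau, H.-L. and P. Y. Wu (1998). Numerical range of $S(\phi)$. \emph{Linear and Multilinear Algebra} 45.

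Gorkin, P. and J. R. Partington (2017). Norms of truncated Toeplitz operators and numerical radii of restricted shifts. arXiv:1711.06042.

Haagerup, U. and P. de la Harpe (1992). The numerical radius of a nilpotent operator on a Hilbert space. \emph{Proceedings of the American Mathematical Society} 115.

Kay, S. M. (1979). The effects of noise on the autoregressive spectral estimator. \emph{IEEE Transactions on Acoustics, Speech, and Signal Processing} 27.

Nielsen, B. and H. B. Nielsen (2008). Properties of estimated characteristic roots. Working paper, Nuffield College, Oxford.

Sontag, E. D. (1998). \emph{Mathematical Control Theory}, 2nd ed. Springer.

Van Gestel, T., J. A. K. Suykens, P. Van Dooren and B. De Moor (2001). Identification of stable models in subspace identification by using regularization. \emph{IEEE Transactions on Automatic Control} 46.
\par}

\appendix
\bigskip
\begin{center}\LARGE Appendix\end{center}

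\section{Preliminaries}

Put $\theta=2\arctan H^{-1/2}\in(0,\pi/2]$. Then $\bar\rho=\cos\theta$, and \eqref{eq:H} reads
\[
\sum_{j=0}^n\arctan\big(h_j\tan(\theta/2)\big)=\frac\pi2 .
\]

\subsection{Numerical Radius and Autocorrelation}

\begin{lemma}\label{l:nr}
Let $C\in\mathbb C^{n\times n}$ have $\|C\|\le1$ and eigenvalues $\omega_j$ with $|\omega_j|\le r_j<1$. Then $|x^*Cx|\le\bar\rho(r_1,\dots,r_n)\,x^*x$ for all $x$.
\end{lemma}

\begin{proof}
As $\bar\rho$ is increasing, assume $|\omega_j|=r_j$. The hypotheses are unchanged when $C$ is multiplied by a unimodular number, so it suffices to show that $\re C\preceq\cos\theta\,I$.

Let $b(z)=\prod_{j=1}^n(z-\omega_j)/(1-\bar\omega_jz)$ and $\Theta(z)=zb(z)$. By Cayley--Hamilton, $b(C)=0$. With $\omega_0=0$,
\[
\frac{d}{d\varphi}\arg\Theta(e^{i\varphi})=\sum_{j=0}^n\frac{1-|\omega_j|^2}{|e^{i\varphi}-\omega_j|^2}>0 .
\]
Each term is nonincreasing in the angular distance from $e^{i\varphi}$ to $\omega_j$. Its integral over $(-\theta,\theta)$ is therefore largest when $\omega_j\ge0$, and it then equals $4\arctan(h_j\tan(\theta/2))$. So $\arg\Theta$ increases by at most $2\pi$ along this open arc, and $\Theta$ omits some unimodular value $\alpha$ there. The solutions $\zeta_k$ of $\Theta=\alpha$ lie on the unit circle and satisfy $\re\zeta_k\le\cos\theta$.

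The rational function $(\alpha+\Theta)/(\alpha-\Theta)$ has positive real part in the disc and equals one at zero. It is purely imaginary on the circle away from the $\zeta_k$. Its Herglotz representation is thus
\[
\frac{\alpha+\Theta(z)}{\alpha-\Theta(z)}=\sum_k\mu_k\frac{\zeta_k+z}{\zeta_k-z},\qquad\mu_k\ge0,\quad\sum_k\mu_k=1 .
\]
For $|\zeta|=1$ one has $(\zeta+\bar\zeta-z-z^{-1})\frac{\zeta+z}{\zeta-z}=z-z^{-1}+\zeta-\bar\zeta$. Averaging with weights $\mu_k$ gives, for some real $\beta$,
\[
\sum_k\mu_k\re(\zeta_k)\frac{\zeta_k+z}{\zeta_k-z}=z+\frac{(1+z^2)\,b(z)}{\alpha-\Theta(z)}+i\beta .
\]
Evaluate the last two displays at $C$ and take Hermitian parts. This yields $\sum_kE_k=I$ and $\sum_k\re(\zeta_k)E_k=\re C$, where
\[
E_k=\mu_k(\zeta_kI-C)^{-1}(I-CC^*)\big((\zeta_kI-C)^{-1}\big)^*\succeq0 .
\]
Hence $\re C\preceq\cos\theta\,I$.
\end{proof}

\begin{lemma}\label{l:arma}
Let $\phi(z)=\prod_{j=1}^m(1-r_jz)$ and $\phi(L)\eta_t=\varepsilon_t$, with $\varepsilon_t$ i.i.d.\ standard normal. There is a real polynomial $P$ of degree $m-1$, with $P(0)=1$, such that $\xi_t=P(L)\eta_t$ has first autocorrelation $\bar\rho(r_1,\dots,r_m)$.
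\end{lemma}

\begin{proof}
Take $n=m$ and $\omega_j=r_j$ in the preceding proof, so that $\Theta(z)=z^{m+1}\phi(1/z)/\phi(z)$. Then $\Theta(1)=1$, and $\arg\Theta$ increases by exactly $\pi$ on $[0,\theta]$. Thus $\Theta(e^{\pm i\theta})=-1$, and
\[
P(z)=\frac{\phi(z)+z^{m+1}\phi(1/z)}{1-2z\cos\theta+z^2}
\]
is a real polynomial of degree $m-1$ with $P(0)=1$. For $z=e^{i\varphi}$,
\[
2(\cos\varphi-\cos\theta)\Big|\frac{P(z)}{\phi(z)}\Big|^2=\frac{z^{-1}P(1/z)}{\phi(1/z)}+\frac{z^mP(1/z)}{\phi(z)} .
\]
The first term on the right has only negative Fourier frequencies and the second only positive ones. The left side therefore integrates to zero, which is the claim.
\end{proof}

\subsection{Properties of $H$}

\begin{lemma}\label{l:H}
For $n\ge2$, the bounds \eqref{eq:Hb} hold. For $2\le m\le n$, one has $H(r_1,\dots,r_m)\ge H(r_1,\dots,r_n)/c^2$ for some $c$ with
\[
1\le c\le\min\Big\{\frac{n-1}{m-1},\ 1+\frac4\pi\sum_{j>m}\frac{h_j}{h_2}\Big\}.
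\]
\end{lemma}

\begin{proof}
Write $x_j=h_j/\sqrt H$ and $\alpha_j=\arctan x_j$, so that $\sum_{j=0}^n\alpha_j=\pi/2$. From $\alpha_1+\alpha_2<\pi/2$ one gets $x_1x_2<1$, which is the lower bound in \eqref{eq:Hb}. Let $U_k+iV_k=\prod_{j=0}^k(1+ix_j)$. These numbers lie in the closed first quadrant, with $U_k=U_{k-1}-x_kV_{k-1}$ and $V_k=V_{k-1}+x_kU_{k-1}$. Hence $U_k\le1$, $V_k\le\sum_{j\le k}x_j$ and $0=U_n\ge1-\sum_{j<k}x_jx_k$. This is the upper bound.

Now let $\mathcal I=\{0,2,\dots,m\}$ and $c=(\pi/2-\alpha_1)/\sum_{j\in\mathcal I}\alpha_j\ge1$. The first bound on $c$ follows from $\alpha_2\ge\dots\ge\alpha_n$. The second follows from $\alpha_j\le x_j$ and $\alpha_2\ge\pi x_2/4$, which holds because $x_2<1$.

Put $\tilde\alpha_j=\arctan(cx_j)$. It suffices to show that $\sum_{j=0}^m\tilde\alpha_j\ge\pi/2$. The map $u\mapsto\arctan(c\tan u)$ vanishes at zero and is concave on $[0,\pi/2)$, since its derivative is $c/(1+(c^2-1)\sin^2u)$. Hence $\tilde\alpha_j/\alpha_j\ge\tilde\alpha_1/\alpha_1$, and
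\[
\sum_{j\in\mathcal I}\tilde\alpha_j\ \ge\ \frac{\tilde\alpha_1}{c\,\alpha_1}\Big(\frac\pi2-\alpha_1\Big)\ \ge\ \frac\pi2-\tilde\alpha_1 .
\]
The last step uses $c=\tan\tilde\alpha_1/\tan\alpha_1$ and the fact that $u/((\pi/2-u)\tan u)$ is increasing. Indeed, its logarithmic derivative is $(1/u-\cot u)+(1/(\pi/2-u)-\tan u)>0$.
\end{proof}

\subsection{Rescaling}

\begin{lemma}\label{l:scale}
Let $y_t$ be a stable VAR($p$) with $\Gamma\succ0$ and a possibly singular innovation covariance. Let $F$ be the companion matrix of the population least squares VAR($p$) fit to a subset of its variables. Fix $\Lambda$ and $B_0=0$. Then the supremum of $\rho(\A^R)$ over models with the same roots as $y_t$ and with $\Sigma_u\succ0$ is at least $\rho(F)$.
\end{lemma}

\begin{proof}
Multiply the selected variables by $1/\epsilon$ and the others by $\epsilon$. This preserves the roots and replaces $z_t$ by $Ez_t$, where $E$ is diagonal and commutes with $S$. By \eqref{eq:avg}, the new ridge companion matrix is similar to that of the original process with penalty $\tilde\Lambda=E^{-1}\Lambda E^{-1}$.

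As $\epsilon\to0$, this penalty vanishes on the lags of the selected variables and diverges on the others. By block inversion, as in Ballarin (2021, Proposition 2), $B\Gamma(\Gamma+\tilde\Lambda)^{-1}$ converges to the coefficients of the regression on the selected lags alone. After reordering, the limiting companion matrix is block triangular and has $F$ as a diagonal block.

Finally, for fixed $\epsilon$, the ridge fit is continuous in the innovation covariance. One may therefore add a small multiple of $I_K$ to that covariance.
\end{proof}

\section{Proofs}

\subsection{Persistence}

\paragraph{Proof of Proposition \ref{p:ar2}}
\begin{proof}
Let $\gamma_k$ be the autocovariances of $y_t$ and $g_k=\gamma_0-\gamma_k=\frac12\Var[y_t-y_{t-k}]$. Since $\gamma_1/\gamma_0=(r_1+r_2)/(1+r_1r_2)$ and $g_1=1/2$, one has $\gamma_0=(1+h_1h_2)/4\to\infty$.

Fatou's lemma, applied to the spectral density, gives $\Var[\Delta y_t]/\Var[u_t]\to\infty$. So $\Var[u_t]\to0$. On the unit circle $|1-z|\le2|1-r_jz|$, so that $\Var[\Delta^2y_t]\le16\Var[u_t]\to0$. It follows that $g_k\to k^2/2$ for each $k$.

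Let $a_1,\dots,a_p$ be the fitted coefficients. Comparing the ridge objective with its value at $(1,0,\dots,0)$ gives $\sum_j\lambda_ja_j^2\le1+\lambda_1$, so the $a_j$ are bounded. With $\alpha=\gamma_0(1-\sum_ja_j)$, the normal equations are
\[
\lambda_ia_i=\alpha-g_i+\sum_ja_jg_{i-j},\qquad i=1,\dots,p .
\]
Hence $\alpha$ is bounded and $\sum_ja_j\to1$. Put $m_k=\sum_jj^ka_j$. Every limit point satisfies $\lambda_ia_i=c-im_1$, where $c=\alpha+m_2/2$. Multiplying by $i^k/\lambda_i$ and summing over $i$, for $k=0,1,2$, gives
\[
1=cs_0-m_1s_1,\qquad m_1=cs_1-m_1s_2,\qquad m_2=cs_2-m_1s_3 .
\]
With $\nu=s_0(1+s_2)-s_1^2$, the unique solution has
\[
m_1=\frac{s_1}{\nu},\qquad c=\frac{1+s_2}{\nu},\qquad2\alpha=\frac{2+s_2+s_1s_3-s_2^2}{\nu}.
\]
By Cauchy--Schwarz, $s_0s_2\ge s_1^2$ and $s_1s_3\ge s_2^2$. So $\nu$ and all these limits are positive.

The nonzero fitted roots are the zeros of $f(w)=1-\sum_ja_jw^{-j}$. Here $f(1)=\alpha/\gamma_0\to0$, $f'(1)=m_1$, and $f''$ is uniformly bounded near one. There is thus a simple real zero with $1-w\sim\alpha/(m_1\gamma_0)$. Consequently
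\[
h(w)\sim\frac{2}{1-w}\sim\frac{m_1}{2\alpha}\,h_1h_2 .
\]
By partial fractions, the coefficient of $w^k$ in the impulse response is $1/(wf'(w))$, which tends to $\nu/s_1$.
\end{proof}

\paragraph{Proof of Theorem \ref{th:lower}}
\begin{proof}
Let $m=K$ in part (a) and $m=(K-2)p+1$ in part (b). Take $\eta_t$ and $\xi_t$ from Lemma \ref{l:arma}. Because $P(0)=1$, the vector
\[
x_t=(\xi_t,\eta_{t-1},\dots,\eta_{t-m+1})'
\]
is an invertible linear transformation of $(\eta_t,\dots,\eta_{t-m+1})'$. It is therefore a VAR(1) with roots $r_1,\dots,r_m$ and positive definite covariance.

(a) Apply Lemma \ref{l:scale} to $y_t=x_t$, selecting the first variable. The least squares AR(1) coefficient of $\xi_t$ is $\bar\rho$, so $R\ge\bar\rho$. Theorem \ref{th:upper} gives the reverse inequality.

(b) The idea is to hide $\xi_t$ in strong noise, so that $p$ lags of the data reveal only its latest value. Let $G$ be the companion matrix of a scalar autoregression of order $2p-1=n-m$ with roots $r_{m+1},\dots,r_n$. Let $v_t$ be i.i.d.\ standard normal and independent of $\eta$. For $N>0$, let $g_t\in\Real^{2p-1}$ be the stationary solution of
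\[
g_t=Gg_{t-1}+\iota_{p+1}\xi_{t-1}+N\iota_1v_t .
\]
Define
\[
y_{1,t}=g_{1,t},\qquad y_{2,t}=g_{p,t}+\xi_t,\qquad y_{k,t}=\eta_{t-1-(k-3)p}\quad(3\le k\le K).
\]
The recursion gives $g_t=(y_{1,t},\dots,y_{1,t-p+1},y_{2,t-1},\dots,y_{2,t-p+1})'$. The $p$ latest values of the first two variables are therefore an invertible linear function of $(g_t,\xi_t)$. Those of the other variables are $\eta_{t-1},\dots,\eta_{t-m+1}$. So $z_t$ is an invertible linear function of $(g_t,x_t)$.

The process $(g_t,x_t)$ is a block triangular VAR(1) with roots $r_1,\dots,r_n$. Its covariance is positive definite, because that of $x_t$ is and so is that of $g_t$ given the process $\eta$. Hence $z_t$ is a VAR(1) with these roots and $\Gamma\succ0$. Its transition matrix is the unique coefficient in the regression of $z_t$ on $z_{t-1}$, so it has companion form. Thus $y_t$ is a VAR($p$) with the required roots.

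Apply Lemma \ref{l:scale}, selecting the first two variables. The matrix $F$ is similar to the coefficient in the regression of $(g_t/N,\xi_t)$ on its own first lag. As $N\to\infty$, $g_t/N$ converges in mean square to a VAR(1) with matrix $G$. This limit has positive definite covariance and is independent of $\xi$. The regression coefficient therefore tends to $\diag\{G,\bar\rho(r_1,\dots,r_m)\}$, which proves (b).

(c) Combine (b) with Theorem \ref{th:upper} and Lemma \ref{l:H}, noting that $(m-1)/(n-1)\ge1-2/K$.
\end{proof}

\subsection{Stability}

I use the pole placement theorem (Sontag, 1998, Chapters 3 and 5) in the following form. Let $F\in\Real^{k\times k}$ and $G\in\Real^{k\times l}$, and suppose that no complex left eigenvector of $F$ annihilates $G$. Then every real monic polynomial of degree $k$ is the characteristic polynomial of $F+GX$ for some real $X$. Moreover, $X$ can be chosen as an affine function of the coefficients of the polynomial, by reduction to a single input and Ackermann's formula.

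\paragraph{Proof of Theorem \ref{th:stab}}
\begin{proof}
Split vectors $q\in\mathbb C^n$ into blocks $q_1,\dots,q_p\in\mathbb C^K$.

\emph{Step 1: the upper bound.} Let $q^*\A^R=wq^*$ with $q\ne0$ and $|w|=(\kappa+\kappa^{-1})/2$ for some $\kappa\ge1$. If $q_1=0$, then $q^*S=wq^*$, which is impossible because $S$ is nilpotent. So $s:=q^*Qq>0$. Put $v=q^*\Gamma q$. By Cauchy--Schwarz and \eqref{eq:lyap},
\[
|q^*\A\Gamma q|\le\sqrt{(v-s)v}\le\frac{\kappa(v-s)+v/\kappa}{2}=|w|v-\frac{\kappa s}{2}.
\]
The second inequality is strict if $\kappa=1$. Then \eqref{eq:ray} gives
\[
(\kappa+\kappa^{-1})\,q^*\Lambda q+\kappa s\le2|q^*\A_0\Lambda q| .
\]
Now $q^*\A_0\Lambda q=q_1^*D\Lambda_1q_1+\sum_{j<p}q_{j+1}^*\Lambda_jq_j$, and the first term is nonnegative. Replace $q_j$ by $\tilde q_j=e^{ij\varphi}q_j$, with $\varphi$ chosen to make the sum real and nonnegative. This leaves $q^*\Lambda q$ and $s$ unchanged and gives $\tilde q^*\A_0\Lambda\tilde q\ge|q^*\A_0\Lambda q|$. Hence $\tilde q^*M(\kappa)\tilde q\le0$, strictly if $\kappa=1$.

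Since $M(\kappa)\succ0$ for $\kappa>\kappa_*$, it follows that $\kappa\le\kappa_*$. If $M(1)\succeq0$, there is no root with $|w|\ge1$ at all.

\emph{Step 2: the supremum is at least one.} For $y_t=\delta y_{t-p}+u_t$ one has $\Gamma=(1-\delta^2)^{-1}I_p\otimes\Sigma_u$. Rewrite \eqref{eq:avg} as
\begin{equation}\label{eq:pert}
\A^R=\A+(\A_0-\A)\Lambda(\Gamma+\Lambda)^{-1}.
\end{equation}
Then $\rho(\A^R)\to1$ as $\delta\uparrow1$. This settles the case $\kappa_*=1$.

\emph{Step 3: construction for $\kappa_*>1$.} Fix $\kappa\in(1,\kappa_*)$ and a real $q$ with $q'M(\kappa)q<0$. Since $K\ge2$, a small perturbation ensures that $q_1\ne0$, that $q_p\ne0$, and that the entries of $q(z)=\sum_jq_jz^{j-1}$ have no common complex zero.

As $q_1\ne0$, there is a companion matrix $F=S+J\tilde B$ with $q'F=\kappa^{-1}q'$. Let the columns of $U$ be a basis of $q_1^\perp\subset\Real^K$. The hyperplane $q^\perp\subset\Real^n$ is invariant under $F$ and contains the range of $JU$.

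The pair $(F|_{q^\perp},JU)$ satisfies the pole placement hypothesis. Otherwise there are a complex vector $g$, not proportional to $q$, and scalars $\omega,\beta$ such that $g'F-\omega g'=\beta q'$ and $g_1'U=0$. The last condition makes $g_1$ a multiple of $q_1$. After subtracting a multiple of $q$, one may assume that $g_1=0$ and $g\ne0$. Then $g'F=g'S$, and the nonzero vector polynomial $f(z)=\sum_{j\ge2}g_jz^{j-2}$ satisfies
\[
(1-\omega z)f(z)=\beta q(z).
\]
So $\beta\ne0$. If $\omega=0$, this forces $q_p=0$. If $\omega\ne0$, it forces $q(1/\omega)=0$. Both are excluded.

There is therefore a continuous family of companion matrices $F_\delta=F+JUX_\delta$, $\delta\in[0,1]$, such that $q'F_\delta=\kappa^{-1}q'$ and the other $n-1$ eigenvalues all equal $\delta$. For $\delta<1$ the model $\A=F_\delta$ is stable. Let $\Gamma_\delta$ be its covariance under the given $\Sigma_u$. By \eqref{eq:lyap},
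\[
q'\Gamma_\delta q=v:=\frac{q'Qq}{1-\kappa^{-2}} .
\]

\emph{Step 4: $\Gamma_\delta^{-1}\to qq'/v$ as $\delta\uparrow1$.} Let $W_N(\delta)=\sum_{k<N}F_\delta^kQ(F_\delta')^k\preceq\Gamma_\delta$ and $W_N=W_N(1)$. The companion structure and $\Sigma_u\succ0$ give $W_p\succ0$, so $\Gamma_\delta^{-1}$ is bounded as $\delta\uparrow1$. Let $\Omega$ be a limit point. From $\Gamma_\delta^{-1}W_N(\delta)\Gamma_\delta^{-1}\preceq\Gamma_\delta^{-1}$ one gets $\Omega W_N\Omega\preceq\Omega$ for all $N$.

Every $g$ in the range of $\Omega$ thus satisfies $\sum_{k\ge0}g'F_1^{kp}W_p(F_1')^{kp}g<\infty$, so $g'F_1^{kp}\to0$. All eigenvalues of $F_1$ equal one except the simple eigenvalue $1/\kappa$. Hence $g$ is a multiple of $q$, and $\Omega=c\,qq'$ for some $c\ge0$. Letting $N\to\infty$ in $\Omega W_N\Omega\preceq\Omega$ gives $c^2v\le c$. On the other hand, Cauchy--Schwarz gives $\Gamma_\delta^{-1}\succeq qq'/v$. So $c=1/v$.

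\emph{Step 5: the limiting root.} By Step 4,
\[
(\Gamma_\delta+\Lambda)^{-1}=(I+\Gamma_\delta^{-1}\Lambda)^{-1}\Gamma_\delta^{-1}\longrightarrow\frac{qq'}{v+q'\Lambda q}.
\]
By \eqref{eq:pert}, the ridge companion matrix converges to a matrix with left eigenvector $q'$ and eigenvalue
\[
w=\frac{v/\kappa+q'\A_0\Lambda q}{v+q'\Lambda q}
=\frac{\kappa+\kappa^{-1}}{2}-\frac{q'M(\kappa)q}{2(v+q'\Lambda q)}
>\frac{\kappa+\kappa^{-1}}{2}.
\]
By continuity of eigenvalues, $\rho(\A^R)>(\kappa+\kappa^{-1})/2>1$ for $\delta<1$ close enough to one. Letting $\kappa\uparrow\kappa_*$ completes the proof.
\end{proof}

\end{document}
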